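# On Distributionally Robust Multistage Linear Optimization without Relatively Complete Recourse: Sharp Complexity Thresholds in the State Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, for every fixed state dimension $d$, the computational complexity of distributionally robust multistage linear optimization (DR-MLO) when relatively complete recourse is not assumed. The instances have finitely many stagewise independent outcomes, polyhedral ambiguity sets, bounded variables, and stage costs in $[0,1]$. The number of stages $T$ and the number of internal variables are part of the input, and constraints must hold exactly.

For $d=1$, feasibility can be decided in polynomial time, and the optimal value can be approximated within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. Both tasks are PSPACE-complete for $d=2,3$ and EXPTIME-complete for every $d\ge4$. The lower bounds hold with two outcomes per stage and a constant additive error. In particular, with four state variables every deterministic algorithm needs worst-case time exponential in $T$, with no unproved complexity assumption. We also show that the Lipschitz constants of the cost-to-go functions can be doubly exponential exactly when $d\ge3$, and the number of feasibility cuts needed to describe their domains exactly when $d\ge4$.

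**Keywords:** distributionally robust optimization; multistage linear optimization; relatively complete recourse; feasibility cuts; regularization; complexity analysis

## 1 Introduction

Distributionally robust multistage linear optimization (DR-MLO) models a sequence of linearly constrained decisions, each evaluated against the worst distribution in an ambiguity set. Multistage stochastic and multistage robust linear programs are its two extreme cases. Under stagewise independence, consecutive stages interact only through a state vector. Dual dynamic programming (DDP) exploits this structure by approximating one cost-to-go function per stage [17, 8, 23].

The complexity theory of DDP suggests that a small state dimension $d$ makes the problem tractable. For fixed $d$, the known iteration bounds are polynomial in the number of stages $T$, the inverse accuracy, and a Lipschitz constant [15, 24, 16]. Such analyses commonly assume relatively complete recourse (RCR), meaning that feasible decisions never lead to a dead end. Without RCR, later stages induce constraints on earlier states [20], as in the minimax reachability problems of control theory [4]. These constraints are traditionally discovered through feasibility cuts [5, 10].

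Zhang and Sun [23] proposed regularization as an alternative: the incoming state may be moved at a price $M$ per unit distance. Their nonsequential DDP algorithm solves the regularized problem to accuracy $\varepsilon$ with at most $1+2T(1+2MDT/\varepsilon)^d$ subproblem evaluations, where $D$ is the diameter of the state space. For polyhedral problems, they show that a large enough $M$ makes the regularization exact. The size of $M$ is not bounded there, which raises the question studied here. Does a small state dimension make the original problem tractable without RCR, and if so, how small must it be?

To our knowledge, the existing hardness results do not answer this question. Two-stage stochastic programs are #P-hard [7, 12], and two-stage robust linear feasibility is coNP-complete [19], but these results use uncertainty of growing dimension. The PSPACE-hardness results for multistage problems in [7] and [9] use decision-dependent distributions and discrete decisions, respectively. On the positive side, approximation schemes are known for classes of stochastic dynamic programs with a scalar state [11].

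We answer the question in every dimension. Table 1 summarizes the results for the model of Section 2.1.

| State dimension | Feasibility and additive approximation | Inequalities describing a domain | Lipschitz constant on the domain |
|---|---|---|---|
| $d=1$ | polynomial in input length and $1/\varepsilon$ | 2 | exponential |
| $d=2$ | PSPACE-complete | exponential | exponential |
| $d=3$ | PSPACE-complete | exponential | doubly exponential |
| $d\ge4$ | EXPTIME-complete | doubly exponential | doubly exponential |

*Table 1: Worst-case behavior of DR-MLO without RCR, as a function of the input length.*

Our contributions are as follows.

1. For $d=4$, we prove that distinguishing optimal value $0$ from optimal value in $[1/2,1]$ is EXPTIME-hard. The instances are feasible, have at most two outcomes per stage, and have no internal variables. On two-outcome instances, solving the extensive formulation is therefore optimal among deterministic algorithms, up to a constant in the exponent.
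2. We show that the number four cannot be lowered unless PSPACE = EXPTIME, by giving a polynomial-space algorithm for $d\le3$. For $d=1$, the same algorithm is an additive fully polynomial approximation scheme.
3. For $d=2$, we prove that constant-error approximation is PSPACE-hard, using at most two outcomes and polynomially many internal variables per stage.
4. We find the dimensions at which the two remedies for missing recourse become doubly exponential: three for the regularization factor's lower bound through Lipschitz constants, and four for a description by feasibility cuts.

The closest precedent for the first result is the EXPTIME-completeness of finite-horizon Markov decision processes with a binary-encoded horizon, due to Balaji et al. [2]. Like them, we remove subtraction from an iterated map by adding a common offset. We also use recursive doubling [21], the idea that greedy digit extraction can simulate computation [14], and the idea that a sufficiently discounted convex program can follow prescribed dynamics [6]. The new ingredient is a recursion that composes a nonconvex map with itself using one convex function of one variable, and whose steps fit in four dimensions.

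Section 2 formulates the problem and studies the geometry of the cost-to-go functions. Section 3 gives the algorithm, the upper bounds, and the two lower bounds. Section 4 concludes.

## 2 Formulations and Induced Constraints

This section fixes the model and then explains why dimensions two and three are special.

### 2.1 Problem Formulations

We use the polyhedral case of the model in [23]. Stage $t\in\{1,\dots,T\}$ has a finite set of outcomes $\mathcal N(t)$, with $|\mathcal N(1)|=1$. Each outcome $n$ has a polytope $\mathcal F_n$ of triples $(z,y,x)$. Here $z\in\mathbb R^d$ is the incoming state, $y$ is a vector of internal variables, and $x\in\mathbb R^d$ is the outgoing state. The polytope is given by rational inequalities that include bounds on all variables. The cost $f_n$ is a rational affine function with values in $[0,1]$ on $\mathcal F_n$.

The ambiguity set $\mathcal P_{t-1}$ is a nonempty polytope of distributions on $\mathcal N(t)$, given by rational inequalities. Auxiliary variables are allowed in its description, so Wasserstein balls on $\mathcal N(t)$ with rational distances are included. We assume that each outcome has positive probability under some member of $\mathcal P_{t-1}$, since other outcomes can be deleted.

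Let $\mathcal Q_T$ be zero on a box $K_T$ containing all final states, and $+\infty$ elsewhere. For $n\in\mathcal N(t)$, define

$$
Q_n(z):=\min_{y,x}\{f_n(z,y,x)+\mathcal Q_t(x):(z,y,x)\in\mathcal F_n\},\qquad 
\mathcal Q_{t-1}(z):=\max_{p\in\mathcal P_{t-1}}\sum_{n\in\mathcal N(t)}p_nQ_n(z),\tag{1}
$$

with $\min\varnothing=+\infty$ and $0\cdot\infty=0$. The optimal value is $v^*:=\mathcal Q_0(0)$. The domains $K_t:=\operatorname{dom}\mathcal Q_t$ satisfy

$$
K_{t-1}=\bigcap_{n\in\mathcal N(t)}\{z:\ (z,y,x)\in\mathcal F_n\text{ for some }y\text{ and some }x\in K_t\}.\tag{2}
$$

We study two problems for each fixed $d$.

- $\mathrm{FEAS}(d)$: decide whether $v^*<\infty$.
- $\mathrm{VALUE}(d)$: given a feasible instance and a rational $\varepsilon\in(0,1)$, find a number within $\varepsilon$ of $v^*$.

We call $\mathrm{VALUE}(d)$ hard for a class if distinguishing $v^*=0$ from $v^*\in[1/2,1]$ is hard for it under polynomial-time many-one reductions. We call it complete if it can also be solved within the resources of that class.

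The input length is denoted by $S$. Each occurrence of $\mathrm{poly}$ stands for a fixed polynomial in $S$, and "exponential" means at most $2^{\mathrm{poly}}$. Distances are measured in the maximum norm. We refer to [1] for standard facts of complexity theory.

**Proposition 1.** *Each nonempty $K_t$ is a polytope described by at most $2^{2^{\mathrm{poly}}}$ inequalities. On $K_t$, the function $\mathcal Q_t$ is convex, takes values in $[0,T]$, and is $2^{2^{\mathrm{poly}}}$-Lipschitz continuous. If every stage has at most $N$ outcomes, then $v^*$ can be computed in time $N^{O(T)}\mathrm{poly}$.*

*Proof.* Replace each maximization in (1) by its dual linear program and expand the recursion over the scenario tree, as in [23, Section 2.3.1]. This expresses $\mathcal Q_t(z)$ as the value of a linear program of size $N^{O(T)}\mathrm{poly}$, in which $z$ enters only the right-hand side.

Write this program in inequality form. If $K_t\neq\varnothing$, its dual feasible region is a nonempty pointed polyhedron independent of $z$. The extreme rays give inequalities describing $K_t$, and the vertices give affine functions whose maximum is $\mathcal Q_t$ on $K_t$. There are at most doubly exponentially many of each, and their encoding lengths are exponential. The range follows from $0\le f_n\le1$. The running time follows from the polynomial solvability of linear programs [22]. □

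**Remark 1.** In our hard instances, only the first stage has a cost and every stage has at most two outcomes. The ambiguity sets are then irrelevant. The uncertainty can also be moved to the right-hand side. Two systems $A_e\omega\le b_e$, $e=0,1$, on a common box can be written together as

$$
A_0\omega\le b_0+\xi M'\mathbf 1,\qquad A_1\omega\le b_1+(1-\xi)M'\mathbf 1,\qquad \xi\in\{0,1\},
$$

where $M'$ is large enough that the relaxed system holds throughout the box. Since $K_t$ is convex, replacing $\{0,1\}$ by $[0,1]$ does not change (2). Our lower bounds thus apply to stochastic programs with one fair coin per stage, and to robust programs with one interval-valued right-hand-side parameter per stage.

### 2.2 Growth of Domains and Lipschitz Constants

Each doubly exponential bound in Proposition 1 improves in low dimension. We start with the domains.

**Lemma 1.** *If $d\le3$, then every $K_t$ has at most $2^{\mathrm{poly}}$ faces.*

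*Proof.* Let $\varphi_t$ be the number of nonempty faces of $K_t$. The polytope $\mathcal F_n$ has at most $2^S$ nonempty faces. Every nonempty face of $\{(z,y,x)\in\mathcal F_n:x\in K_t\}$ is the intersection of a face of $\mathcal F_n$ with the preimage of a face of $K_t$. Projection does not increase the number of faces. Hence $\operatorname{dom}Q_n$ has at most $2^S\varphi_t$ nonempty faces. It is described by at most $2^S\varphi_t+6$ inequalities, including those for its affine hull.

By Euler's formula, a polytope in dimension at most three described by $h$ inequalities has at most $6h$ nonempty faces. So (2) gives $\varphi_{t-1}\le6S(2^S\varphi_t+6)$. The claim follows because $T\le S$. □

For Lipschitz constants we use the following sensitivity theorem [22, Theorem 10.5]. Let $W$ be an integer matrix with $k$ columns and all subdeterminants at most $\Delta$ in absolute value. If $\{\omega:W\omega\le b\}$ and $\{\omega:W\omega\le b'\}$ are nonempty, then every point of the first set is within distance $k\Delta\|b-b'\|$ of the second.

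**Lemma 2.** *If $d\le2$, then every $\mathcal Q_t$ is $2^{\mathrm{poly}}$-Lipschitz continuous on $K_t$. If $d=1$, the endpoints of every nonempty $K_t$ have polynomial encoding length.*

*Proof.* Write $\mathcal F_n=\{A_1z+A_2y+A_3x\le b\}$ with integer data. Suppose $K_t=\{Gx\le h\}\ne\varnothing$, where $G$ is an integer matrix with entries bounded in absolute value by $\Gamma_t\ge1$. By Farkas' lemma, $\operatorname{dom}Q_n$ is described by the inequalities $u^\top A_1z\le u^\top b+v^\top h$, where $(u,v)$ ranges over the extreme rays of the cone

$$
\{(u,v)\ge0:\ u^\top A_2=0,\ \ u^\top A_3+v^\top G=0\}.
$$

Rays with $u=0$ can be omitted because $K_t\neq\varnothing$. For any other extreme ray, the solutions of the two equations that vanish outside its support form a line. The rows of $G$ in the support of $v$ are therefore linearly independent.

If there are $d$ such rows, the second equation can be solved for $v$ whatever $u$ is. Then $u$ is determined up to scale by its support and $u^\top A_2=0$, so it can be taken integral with entries at most $2^{\mathrm{poly}}$. Otherwise at most one row of $G$ is involved, since $d\le2$. Cramer's rule then gives an integral $u$ with entries at most $2^{\mathrm{poly}}\Gamma_t$. Thus $\Gamma_{t-1}\le2^{\mathrm{poly}}\Gamma_t$, and all $\Gamma_t$ are exponential.

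The constraints on $(y,x)$ in (1) consequently have a matrix with exponentially bounded subdeterminants. If $\mathcal Q_t$ is $L_t$-Lipschitz on $K_t$, the sensitivity theorem shows that $Q_n$ is $2^{\mathrm{poly}}(1+L_t)$-Lipschitz on its domain. Averages and maxima preserve this bound, and induction proves the first claim.

For $d=1$, take $G=(1,-1)^\top$. Each relevant ray can be chosen with polynomial encoding length, and $v$ has at most one nonzero entry. Every endpoint of $K_{t-1}$ thus has the form $\alpha e+\beta$, where $e$ is an endpoint of $K_t$ and $\alpha,\beta$ have polynomial encoding length. Denominators grow by a factor of at most $2^{\mathrm{poly}}$ per stage, and magnitudes are bounded by the input. □

In dimension three, two rows of $G$ can enter Cramer's rule together. The coefficients may then be squared at each stage, and the next example shows that they are.

**Example 1.** Let $T\ge3$, let all states lie in $[0,1]^3$, and put $\epsilon_k:=2^{-2^k}$. Write $(a,b,c)$ for an incoming state and $(a',b',c')$ for an outgoing state. Stage $T$ requires $b=a/2$ and $c=a/4$. Each of the stages $3,\dots,T-1$ has two outcomes, requiring $(a',c')=(a,b)$ and $(a',c')=(b,c)$, respectively. By (2) and induction,

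$$
K_{T-k}=\{(a,\epsilon_{k-1}a,\epsilon_ka):0\le a\le1\},\qquad1\le k\le T-2.
$$

Stage 2 requires $c'=c$ and has the only nonzero cost, $1-a'$. Therefore $\mathcal Q_1(a,b,c)=1-c/\epsilon_{T-2}$ for $0\le c\le\epsilon_{T-2}$, and its Lipschitz constant is $2^{2^{T-2}}$.

Let stage 1 force its outgoing state to be $0$, so that $v^*=1$. With regularization factor $M$, one can move $c$ from $0$ to $\epsilon_{T-2}$ and pay only $M\epsilon_{T-2}$ in total. An error of at most $1/2$ thus requires $M\ge2^{2^{T-2}-1}$, although all coefficients of the instance are fixed constants.

## 3 Algorithm and Complexity Analysis

We first give an algorithm for $d\le3$ and bound its resources. We then prove the lower bounds for $d=2$ and $d=4$. Both extend to higher dimensions by adding coordinates fixed at zero.

### 3.1 An Inner Approximation Algorithm

The algorithm is a backward recursion with inner approximations, as in [18]. By Example 1, a uniform grid could need doubly exponentially many points. We use a grid whose size depends only on the logarithm of the Lipschitz constant.

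Let $V\subset\mathbb R^d$ be finite, with $d\le3$, and let $I,J\ge2$ be integers. Put $\Omega:=\{j2^{-i}:0\le j\le2J,\ 0\le i\le I\}$, with $i,j$ integral. For points $v_0,\dots,v_d\in V$ and a nonzero vector $\omega\ge0$, write $|\omega|:=\sum_k\omega_k$ and $x_\omega:=\sum_k\omega_kv_k/|\omega|$. The grid $\mathcal G(V)$ consists of all such points with $\omega\in\Omega^{d+1}\setminus\{0\}$. It contains $V$ and has at most $(|V||\Omega|)^{d+1}$ points.

**Lemma 3.** *Suppose $K=\operatorname{conv}V$ has diameter at most $D$, and $Q:K\to[0,T]$ is convex and $L$-Lipschitz. Then every $x\in K$ is a convex combination of points of $\mathcal G(V)$ such that the same combination of their $Q$-values is at most*

$$
Q(x)+2T/J+(d+1)(T+LD)2^{-I}.\tag{3}
$$

*Proof.* By Carathéodory's theorem, $x=x_\alpha$ for some $v_0,\dots,v_d$ and some $\alpha\ge0$ with $|\alpha|=1$. For each $k$, take the largest $i\le I$ with $2^i\alpha_k\le2J$, and put $\omega_k:=\lfloor2^i\alpha_k\rfloor2^{-i}$. Then $\omega\in\Omega^{d+1}\setminus\{0\}$ and

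$$
0\le\alpha_k-\omega_k\le\max\{\alpha_k/J,\,2^{-I}\}.
$$

We use the convex combination $x=|\omega|x_\omega+\sum_k(\alpha_k-\omega_k)v_k$. The points $v_k$ contribute at most $T/J+(d+1)T2^{-I}$ to its value.

For the remaining term, let $\tilde\omega_k:=\max\{\omega_k,(1-1/J)\alpha_k\}$, so that $0\le\tilde\omega_k-\omega_k\le2^{-I}$. The vector $\tilde\omega-(1-1/J)\alpha$ is nonnegative with sum at most $1/J$. Convexity gives $|\tilde\omega|Q(x_{\tilde\omega})\le Q(x)+T/J$. Also, $|\tilde\omega|(x_{\tilde\omega}-x_\omega)=\sum_k(\tilde\omega_k-\omega_k)(v_k-x_\omega)$. Hence

$$
|\omega|Q(x_\omega)\le|\tilde\omega|Q(x_\omega)\le Q(x)+T/J+(d+1)LD2^{-I}.
$$

Adding the two contributions proves (3). □

Let $L$ be the Lipschitz bound of Lemma 2 if $d\le2$, and that of Proposition 1 if $d=3$. Let $D$ bound the diameters of all $K_t$. Put $\delta:=\varepsilon/(2T)$. Choose $J=O(T/\delta)$ and $I=O(\log((T+LD)/\delta))$ so that the error term in (3) is at most $\delta$.

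**Algorithm 1** (Inner approximation on exact domains)

1. Set $\overline{\mathcal Q}_T:=\mathcal Q_T$.
2. For $t=T,\dots,1$:
   - (a) Compute the vertex set $V$ of $K_{t-1}$ exactly from (2). If it is empty, return $+\infty$.
   - (b) For each $z\in\mathcal G(V)$ and $n\in\mathcal N(t)$, solve the minimization in (1) with $\overline{\mathcal Q}_t$ in place of $\mathcal Q_t$. Round its value up to a multiple $\bar q_n(z)$ of $\delta$.
   - (c) Set $\bar v(z):=\max_{p\in\mathcal P_{t-1}}\sum_np_n\bar q_n(z)$. Let $\overline{\mathcal Q}_{t-1}$ be the lower convex envelope of the points $(z,\bar v(z))$.
3. Return $\overline{\mathcal Q}_0(0)$.

### 3.2 Complexity Upper Bounds

**Theorem 1.** *For $d\le3$, the problems $\mathrm{FEAS}(d)$ and $\mathrm{VALUE}(d)$ can be solved in polynomial space. The problem $\mathrm{FEAS}(1)$ can be solved in polynomial time, and $\mathrm{VALUE}(1)$ in time polynomial in $S$ and $1/\varepsilon$.*

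*Proof.* The function $\overline{\mathcal Q}_t$ has domain exactly $K_t$. We claim that

$$
\mathcal Q_t\le\overline{\mathcal Q}_t\le\mathcal Q_t+2(T-t)\delta .
$$

If this holds for $t$, then $\mathcal Q_{t-1}\le\bar v\le\mathcal Q_{t-1}+2(T-t)\delta+\delta$ on the grid. Convexity gives the lower bound for $t-1$, and Lemma 3 gives the upper bound. Thus the output is finite exactly when $v^*$ is, and it is then within $\varepsilon$ of $v^*$. To decide feasibility we take $\varepsilon=1/2$.

For $d=1$, Lemma 2 shows that $I$ and the encoding lengths of the endpoints are polynomial. The grids have size polynomial in $S$ and $1/\varepsilon$, and each step solves linear programs of that size. This proves the time bounds.

For $d\le3$, we implement each round of step 2 as a machine that reads one list and writes the next. A list holds the vertices of $K_t$, without repetition, and the pairs $(z,\bar v(z))$. Coordinates are stored as fractions that need not be reduced.

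Two conversions are available for polytopes in any fixed dimension $k$.

- Given inequalities, find the vertices by testing all $k$-tuples of inequalities.
- Given points, find inequalities for their convex hull by testing all hyperplanes spanned by some of the points and some coordinate directions. The directions cover lower-dimensional polytopes.

These conversions, and the removal of duplicates, use a bounded number of nested loops. Each test uses a bounded number of integer additions, multiplications and comparisons. They therefore run in space logarithmic in their input length, and they multiply the encoding lengths of numbers by at most a constant.

The image $R_n$ of $\mathcal F_n$ under $(z,y,x)\mapsto(z,x,f_n(z,y,x))$ lies in $\mathbb R^{2d+1}$. It is the convex hull of the images of the basic feasible solutions, which can be listed in polynomial space. Given these lists, step (a) takes a bounded number of successive conversions. The minimization in step (b) is a linear program in $d+2$ variables, which we solve by listing vertices. Its value is rounded by comparison with successive multiples of $\delta$. The maximization in step (c) is then a linear program of polynomial size.

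All lists have exponential length. Lemma 1 bounds the number of vertices, and $|\Omega|$ is exponential. The encoding lengths $b_t$ of the vertices satisfy $b_{t-1}\le c(b_t+\mathrm{poly})$ for a constant $c$, so they are exponential too. Grid points have encoding length $O(b_t+I+\log J)$, and the values $\bar v(z)$ have polynomial encoding length.

Each round therefore needs only polynomial work space, including a pointer into its input. We compose the $T$ rounds without storing the lists, by recomputing an output bit whenever the next round requests it. The total space is $T\cdot\mathrm{poly}$. □

### 3.3 Complexity Lower Bound for Two State Variables

We store a truth table in the heights of lines that are almost tangent to a parabola. For a finite nonempty set $J\subset\mathbb R$, let

$$
\phi_J(x):=\max_{j\in J}\{2jx-j^2\}=x^2-\operatorname{dist}(x,J)^2 .
$$

A *subcube* is a subset of $\{0,\dots,2^k-1\}$ obtained by fixing some binary digits. The next lemma uses the reflection technique of [3, 13].

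**Lemma 4.** *For a subcube $J$, the condition $w\ge\phi_J(x)$ on $|x|\le2^{k+1}$ can be expressed by linear inequalities with $O(k)$ bounded auxiliary variables. The inequalities can be computed in time polynomial in $k$.*

*Proof.* We have $\phi_{a+J}(x)=\phi_J(x-a)+2ax-a^2$. If $J\subset[0,\infty)$, then $\phi_J$ is nondecreasing, and so

$$
\phi_{J\cup(-J)}(x)=\min\{\phi_J(y):y\ge x,\ y\ge-x\}.
$$

Start from $\{0\}$ and go through the free digit positions $i$ in increasing order. At each position, translate the set by $2^{i-1}$, which makes it nonnegative, and take its union with its negative. The result is a translate of the subcube. Each reflection introduces one variable, and the choices $y=|x|$ keep all these variables in $[0,2^{k+2}]$. □

**Theorem 2.** *The problems $\mathrm{FEAS}(2)$ and $\mathrm{VALUE}(2)$ are PSPACE-hard, even with at most two outcomes per stage and costs only in the first stage.*

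*Proof.* We reduce from the truth of a quantified Boolean formula in prenex conjunctive normal form, with $k$ variables and no tautological clauses.

Assign the variables to binary digit positions, from the innermost quantifier outward. A universal variable receives the highest unused position, and an existential variable the lowest. The $l$ outermost variables then occupy consecutive positions, and we identify their assignments with $J_l:=\{0,\dots,2^l-1\}$.

Put $\kappa:=4^{-k-3}$, $\delta_k:=1/4$ and $\delta_{l-1}:=\kappa\delta_l/2$. Let $\beta_{l,j}=0$ if the formula is true after assigning $j$ to its $l$ outermost variables, and let $\beta_{l,j}=\delta_l$ otherwise. Define

$$
h_l(x):=\max_{j\in J_l}\{x^2-(x-j)^2+\beta_{l,j}\},\qquad 
P_l:=\{(x,w):0\le x\le2^l-1,\ h_l(x)\le w\le4^k\}.
$$

On $[0,2^l-1]$ we have $0\le h_l\le4^k$ and $h_l\ge\phi_{J_l}\ge x^2-1/4$. Consequently,

$$
\text{a term with }|x-j|\ge3/4\text{ never attains the maximum defining }h_l(x).\tag{4}
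$$

We construct stages backward so that the successive domains are $P_k,\dots,P_0$. Incoming states are written $(x,w)$ and outgoing states $(x',w')$. The stage producing $P_l$ always includes the bounds $0\le x\le2^l-1$ and $0\le w\le4^k$.

*Last stage.* The assignments falsifying a clause form a subcube $J$. The function $h_k$ is the maximum of $\phi_{J_k}$ and the functions $\phi_J+1/4$ over all clauses. By Lemma 4, one outcome of polynomial size produces $P_k$.

*Universal quantifier.* Let $m=2^{l-1}$. Outcome $e\in\{0,1\}$ requires $x'=x+em$ and $w\ge w'-2emx-em^2$. By (4), this is compatible with $(x',w')\in P_l$ exactly when

$$
w\ge\max_{j\in J_{l-1}}\{x^2-(x-j)^2+\beta_{l,j+em}\}.
$$

Since $\beta_{l-1,j}=\max\{\beta_{l,j},\beta_{l,j+m}\}$, the two outcomes produce $P_{l-1}$.

*Existential quantifier.* For $j\in J_{l-1}$ and $x'\in[0,2^l-1]$, put

$$
r_j(x'):=h_l(x')-(4j+1)x'+2j(2j+1)+(1-\delta_l)/2 .
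$$

Then $|r_j|\le4^{k+1}$, so $\kappa|r_j|\le1/16$. On $[2j,2j+1]$, property (4) gives

$$
r_j(x')=\max\{2j-x'+\beta_{l,2j},\ x'-2j-1+\beta_{l,2j+1}\}+(1-\delta_l)/2 .
$$

The two lines cross inside this interval. By convexity, $\min r_j=(\beta_{l,2j}+\beta_{l,2j+1}-\delta_l)/2$. It follows that $\beta_{l-1,j}=\max\{0,\kappa\min r_j\}$.

For $e\in\{0,1\}$, let $J^e$ be the set of elements of $J_{l-1}$ with parity $e$; we omit $e$ if this set is empty. Define

$$
\psi_e(x):=\min_{0\le x'\le2^l-1}\ \max_{j\in J^e}\{x^2-(x-j)^2+\kappa r_j(x')\}.
$$

If some $j\in J^e$ has $|x-j|\le3/4$, all other elements of $J^e$ are at distance at least $5/4$ from $x$. That $j$ then attains the inner maximum for every $x'$, and $\psi_e(x)=x^2-(x-j)^2+\kappa\min r_j$. Otherwise $\psi_e(x)\le x^2-1/2$. Together with (4), this proves

$$
h_{l-1}=\max\{\phi_{J_{l-1}},\psi_0,\psi_1\}\quad\text{on }[0,2^{l-1}-1].
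$$

Let outcome $e$ require $w\ge\phi_{J_{l-1}}(x)$ and

$$
w\ge(1-4\kappa)\,\phi_{J^e}\!\left(\frac{x-2\kappa x'+\kappa}{1-4\kappa}\right)+\kappa\left(w'-x'+\frac{1-\delta_l}{2}\right).
$$

Both conditions have polynomial size by Lemma 4. At $w'=h_l(x')$, the right-hand side equals the inner maximum in $\psi_e$, as one sees by collecting the terms in $j$ and $j^2$. Hence the stage produces $P_{l-1}$.

*First stage.* We have $P_0=\{0\}\times[\beta_{0,0},4^k]$. The first stage chooses $(0,w)$ with $0\le w\le\delta_0$, at cost $w/\delta_0$. Then $v^*=0$ if the formula is true, and $v^*=1$ otherwise. Adding the constraint $w=0$ gives the reduction to $\mathrm{FEAS}(2)$. All numbers have polynomial encoding length. □

### 3.4 Complexity Lower Bound for Four State Variables

The reduction has three parts. We encode an exponentially long computation in the digits of one number. We then represent the iterated digit shift by convex functions. Finally, we realize their recursion by stages with four state variables.

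Throughout, $\mathcal L$ is a fixed language decidable in time $2^{O(\nu)}$ on words of length $\nu\ge1$. Constants may depend on $\mathcal L$.

#### 3.4.1 Computation by Digit Expansion

**Lemma 5.** *There are integers $k$ and $a^*\in[1,2^k]$, and a map $\theta:\{0,\dots,2^k\}\to\{0,1\}$ with $\theta(0)=0$, with the following property. From a word of length $\nu$ one can compute in polynomial time a positive integer $p=O(\nu)$ and bits $b_1,\dots,b_r$, where $r\le m:=2^p$. Put $b_i=0$ for $i>r$ and $a_i=0$ for $i\le0$, and let*

$$
a_i:=2^kb_i+\sum_{j=0}^{k-1}2^j\,\theta(a_{i-m-j}),\qquad i\ge1.\tag{5}
$$

*If the word is in $\mathcal L$, then $a_i=0$ for all $i>m^2$. Otherwise $a_{m^2+1}=a^*$.*

*Proof.* Set $\theta(2^k)=1$. For $i\le m$, the sum in (5) vanishes, so $\theta(a_i)=b_i$. For $i>m$, the number $a_i<2^k$ encodes the *window* of bits $\theta(a_{i-m-k+1}),\dots,\theta(a_{i-m})$. We may therefore prescribe the $i$-th bit $\theta(a_i)$ as any fixed function of its window that sends the zero window to zero.

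Take a one-tape machine for $\mathcal L$ that runs in time $2^{O(\nu)}$, never moves left of its input, and erases its tape before accepting. Write its configurations over a finite alphabet, with the control state recorded in the scanned cell. The next content of a cell is a function $\tau$ of that cell and its two neighbors, and three blanks give a blank. Extend $\tau$ so that an accepting head disappears and a rejecting head becomes a new symbol $\star$. Let $\tau$ return $\star$ whenever one of its arguments is $\star$.

Let $\ell\ge16$ be a power of two that exceeds the alphabet size by at least four. Choose $p=O(\nu)$ so that $P:=m/\ell+2$ is an integer exceeding $\nu+10$ plus the running time. Define symbols $X_I$ as follows. They are blank for $I\le1$. The symbols $X_2,\dots,X_{P-2}$ hold the initial configuration, padded with blanks. For $I\ge P-1$, let

$$
X_I:=\tau(X_{I-P-1},X_{I-P},X_{I-P+1}).
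$$

Until the machine halts, the consecutive rows of $P$ symbols are its consecutive configurations, because the end cells of each row stay blank.

If the machine accepts, all symbols beyond position $P^2$ are blank. If it rejects, then $X_I=\star$ for some $I\le P^2$. A star at $I$ produces stars at $I+P$ and $I+P+1$, and every integer at least $P^2$ is a nonnegative integer combination of $P$ and $P+1$. In this case all symbols from position $2P^2$ on are stars.

Encode the blank by the block $0^\ell$, and the $s$-th nonblank symbol by $110\,0^{s-1}1\,0^{\ell-s-3}$. In the encoded sequence, the pattern $11$ occurs exactly at the starts of nonblank blocks. Let $b_1,\dots,b_r$ encode $X_1,\dots,X_{\nu+1}$, and put $k:=4\ell$.

If bit $i>m$ lies in block $I$, then bit $i-m$ lies in block $I-P+2$. The window of bit $i$ thus contains the blocks $I-P-1$, $I-P$ and $I-P+1$. If the window has no $11$, these blocks are blank and bit $i$ is zero. Otherwise the position of a $11$ reveals the block boundaries. These determine $i\bmod\ell$ and the three symbols, and hence bit $i$. This decoding rule does not depend on the word or on $m$. We use it to define $\theta$, with value zero on windows that cannot be decoded.

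Finally, $2P^2\ell\le8m^2/\ell\le m^2/2$ and $m+k\le m^2/2$. For $i>m^2$, the window therefore lies entirely among the final blanks or the final stars. In the first case $a_i=0$. In the second case, since $\ell$ divides $m$, the window of bit $m^2+1$ is a fixed nonzero word. Its value is $a^*$. □

We now absorb the feedback in (5) into a perturbed digit set. Put

$$
B:=2^{k+4},\qquad\eta_0:=\sum_{j=0}^{k-1}(2/B)^j,\qquad\eta:=\eta_0B^{-m}\le\tfrac14,\qquad C:=\{\pm(a-\eta\theta(a)):a=0,\dots,2^k\}.
$$

The set $C$ contains $0$, and its distinct elements differ by at least $3/4$. Let

$$
\mathcal C:=\Big\{\sum_{i\ge1}c_iB^{-i}:c_i\in C\Big\}\subset\left[-\tfrac1{15},\tfrac1{15}\right].
$$

The first digit $c_1$ of $\xi\in\mathcal C$ is the element of $C$ nearest to $B\xi$. Expansions are therefore unique, and the shift $\sigma(\xi):=B\xi-c_1$ is a well-defined odd map of $\mathcal C$ into itself.

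Multiplying (5) by $B^{-i}$ and summing over $i$ gives

$$
\xi_0:=\sum_{i=1}^r2^kb_iB^{-i}=\sum_{i\ge1}\big(a_i-\eta\theta(a_i)\big)B^{-i}.\tag{6}
$$

Thus $\xi_0\ge0$ is a rational number of polynomial encoding length that lies in $\mathcal C$, and its digits record the whole computation. Define

$$
q:=2p,\qquad\xi_*:=\sigma^{2^q}(\xi_0),\qquad\mu:=\xi_*/2-\xi_*^2,\qquad\gamma:=\frac{8a^*}{15B}\le\frac1{30}.
$$

If the word is in $\mathcal L$, then $\xi_*=0$. Otherwise, since the digits in (6) are nonnegative, $B\xi_*\in[a^*-\frac14,a^*+\frac1{15}]\subseteq[\frac34a^*,\frac{16}{15}a^*]$. In that case we also have $\frac12-\xi_*\in[\frac{13}{30},\frac12]$. Hence

$$
\mu/\gamma=0\ \text{ if the word is in }\mathcal L,\qquad\mu/\gamma\in[1/2,1]\ \text{ otherwise.}\tag{7}
$$

#### 3.4.2 A Convex Doubling Recursion

Put $\lambda_j:=B^{2^{j+1}}$, so that $\lambda_{j+1}=\lambda_j^2$. Define functions on $\mathbb R$ by

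$$
\begin{aligned}
g_0(x)&:=\max_{c\in C}\{2Bcx-c^2+(Bx-c)/2\},\\
g_{j+1}(x)&:=H_j\big(g_j(x),g_j(-x)\big),\quad\text{where }H_j(u,v):=g_j(u-v)+\lambda_j\frac{u+v}2 .
\end{aligned}\tag{8}
$$

On $\mathcal C$, the difference $g_j(x)-g_j(-x)$ will be an iterate of the shift. The even part is chosen so that all intermediate iterates cancel.

**Lemma 6.** *Each $g_j$ is convex and $(\lambda_j/2)$-Lipschitz. Each $H_j$ is nondecreasing in both arguments and satisfies $H_j(u+c,v+c)=H_j(u,v)+\lambda_jc$. For $\xi\in\mathcal C$ and $\xi':=\sigma^{2^j}(\xi)$,*

$$
g_j(\xi)=\lambda_j\xi^2-\xi'^2+\xi'/2 .\tag{9}
$$

*In particular, $g_j(0)=0$ and $g_q(\xi_0)=\lambda_q\xi_0^2+\mu$.*

*Proof.* The function $g_0$ is a maximum of affine functions whose slopes have absolute value at most $2^{k+1}B+B/2\le B^2/2$. Its term with digit $c$ equals $B^2x^2+\frac1{16}-(Bx-c-\frac14)^2$. For $x=\xi\in\mathcal C$, the first digit satisfies $|B\xi-c_1-\frac14|\le\frac1{15}+\frac14<\frac38$. It therefore attains the maximum, which gives (9) for $j=0$.

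Suppose the claims on $g_j$ hold. Then $H_j$ is convex, and it is nondecreasing because $g_j$ is $(\lambda_j/2)$-Lipschitz. The translation identity is immediate. Together, these two properties make $H_j$ a $\lambda_j$-Lipschitz function in the maximum norm. Hence $g_{j+1}$ is convex and $(\lambda_j^2/2)$-Lipschitz.

Since $\sigma$ is odd, (9) gives

$$
g_j(\xi)-g_j(-\xi)=\xi',\qquad\tfrac12\big(g_j(\xi)+g_j(-\xi)\big)=\lambda_j\xi^2-\xi'^2 .
$$

With $\xi'':=\sigma^{2^j}(\xi')$, we conclude that

$$
g_{j+1}(\xi)=\big(\lambda_j\xi'^2-\xi''^2+\xi''/2\big)+\lambda_j\big(\lambda_j\xi^2-\xi'^2\big)=\lambda_{j+1}\xi^2-\xi''^2+\xi''/2 .\qquad\square
$$

To keep the states bounded, we put $\zeta:=1/\lambda_q$ and work with $\hat g_j(x):=\zeta g_j(x/\zeta)$. The rescaled functions vanish at zero, have the same Lipschitz bounds, and satisfy the second line of (8).

#### 3.4.3 Construction of the Stages

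For the moment we drop the bounds on the states. A *step* is a stage with zero cost, no internal variables, and at most two outcomes. It *produces* a subset of $\mathbb R^4$ from a given one by (2). Shorter tuples are padded with zeros.

We describe a step by listing one membership condition for each outcome. An asterisk marks a coordinate of the outgoing state that is left free. The outgoing states that verify membership are called *witnesses*.

The sets that carry the recursion, and the norms used to bound witnesses, are

$$
\begin{aligned}
E_j&:=\{(x,s,u,v):u\ge\hat g_j(x)+\lambda_js,\ \ v\ge\hat g_j(-x)+\lambda_js\},\\
\|(x,s,u,v)\|_j&:=\max\{\lambda_j|x|,\lambda_j|s|,|u|,|v|\}.
\end{aligned}
$$

The set $E_j$ stores both the function $\hat g_j$ and the multiplier $\lambda_j$, which may be too long to write down.

**Lemma 7.** *Four steps with fixed rational coefficients produce $E_{j+1}$ from $E_j$. Starting from a point of $E_{j+1}$ with $\|\cdot\|_{j+1}\le\rho$, the witnesses can be chosen so that all their coordinates have absolute value at most $4\rho$, and those in $E_j$ satisfy $\|\cdot\|_j\le4\rho$.*

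*Proof.* Write $g=\hat g_j$, $g^+=\hat g_{j+1}$, $\lambda=\lambda_j$, and $H(u,v)=g(u-v)+\lambda(u+v)/2$. The four steps produce

$$
\begin{aligned}
F_1&:=\{(x,u,v,w):(x,x,u,v)\in E_j,\ \ (u-v,\tfrac{u+v}2,w,*)\in E_j\},\\
F_2&:=\{(x,w,s,w'):(x,*,*,w)\in F_1,\ \ (*,s,s,w')\in F_1\},\\
F_3&:=\{(x,s,s',w):(x,w-w',s',w')\in F_2\text{ for some }w',\ \ (0,0,s-x,s')\in F_2\},\\
F_4&:=\{(x,s,u,v):(x,s,*,u)\in F_3,\ \ (-x,s,*,v)\in F_3\}.
\end{aligned}
$$

In $F_3$, the number $w'$ is a coordinate of the outgoing state, so no internal variable is needed.

By definition, $F_1$ is given by

$$
u\ge g(x)+\lambda x,\qquad v\ge g(-x)+\lambda x,\qquad w\ge H(u,v).
$$

By monotonicity and the translation identity, the first condition in $F_2$ says $w\ge g^+(x)+\lambda^2x$. The second implies $w'\ge H(s,s)=\lambda s$. Conversely, if $w'\ge\lambda s$, then $(-|s|,s,s,w')\in F_1$, because $g(\pm|s|)-\lambda|s|\le-\lambda|s|/2\le s$. Thus $F_2$ is given by

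$$
w\ge g^+(x)+\lambda^2x,\qquad w'\ge\lambda s .
$$

Since $g^+(0)=0$, the set $F_3$ is given by

$$
w\ge g^+(x)+\lambda^2x+\lambda s',\qquad s'\ge\lambda(s-x).
$$

Eliminating $s'$ leaves $w\ge g^+(x)+\lambda^2s$. Therefore $F_4=E_{j+1}$.

Now start from a point with $\|\cdot\|_{j+1}\le\rho$, and choose witnesses as follows.

- In $F_3$, take the least admissible $s'$. Each witness $(x,s,s',w)$ has $|x|,|s|\le\rho/\lambda^2$, $|s'|\le2\rho/\lambda$ and $|w|\le\rho$.
- In $F_2$, take $w'=\lambda s'$ for the first outcome. Each witness $(x,w,s,w')$ has $|x|\le\rho/\lambda^2$, $|s|\le2\rho/\lambda$ and $|w|,|w'|\le3\rho$.
- In $F_1$, take $(x,\,g(x)+\lambda x,\,g(-x)+\lambda x,\,w)$ and $(-|s|,s,s,w')$. The first three coordinates of each are bounded by $2\rho/\lambda$, and the last by $3\rho$.
- In $E_j$, take $(x,x,u,v)$ and $(u-v,\frac{u+v}2,w,H(v,u))$. Since $|H(v,u)|\le\lambda\max\{|u|,|v|\}$, both have $\|\cdot\|_j\le4\rho$. □

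The numbers $\eta$ and $\zeta$ have exponential encoding length, so $E_0$ must also be produced by a recursion.

**Lemma 8.** *Let $\Lambda(\alpha,\beta):=\{(z,\alpha z,\beta z):z\in\mathbb R\}$. The set $E_0$ is produced from $\Lambda(1/B,1/B)$ by $6p+6$ steps, each of constant encoding length. For a point of $E_0$ with $\|\cdot\|_0\le4^q$, all witnesses can be chosen in $[-4^q,4^q]^4$.*

*Proof.* From $\Lambda=\Lambda(\alpha,\beta)$, one step produces

$$
\{z\in\mathbb R^4:(z_1,z_2,z_3)\in\Lambda,\ (z_3,*,z_4)\in\Lambda\}=\{(z_1,\alpha z_1,\beta z_1,\beta^2z_1):z_1\in\mathbb R\}.
$$

A second step projects out the third coordinate and produces $\Lambda(\alpha,\beta^2)$. The parameter $\alpha$ is squared in the same way. Squaring $\alpha$ a total of $p$ times and $\beta$ a total of $q+1$ times gives $\Lambda=\Lambda(B^{-m},\zeta)$. Two further steps produce

$$
\begin{aligned}
Y&:=\{z\in\mathbb R^3:(z_1,z_2/\eta_0,*)\in\Lambda,\ (1,*,z_3)\in\Lambda\}=\{(z_1,\eta z_1,\zeta):z_1\in\mathbb R\},\\
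Z&:=\{z\in\mathbb R^4:(z_1,z_2,z_3)\in Y,\ (z_3,z_4,z_3)\in Y\}=\{(z_1,\eta z_1,\zeta,\eta\zeta):z_1\in\mathbb R\}.
\end{aligned}
$$

Write each digit as $c=i-e\eta$, where $i$ is an integer and $e\in\{-1,0,1\}$. The pairs $(i,e)$ depend only on $\theta$. The corresponding term of $\hat g_0(x)$ is

$$
2Bcx-\zeta c^2+\tfrac12(Bx-\zeta c)=(2i+\tfrac12)(Bx+e\eta\zeta)-i(i+\tfrac12)\zeta-e\eta(2Bx+e\eta\zeta).
$$

The next step has incoming state $(x,s,u)$, outgoing state $z\in Z$, and outcomes $e'\in\{-1,1\}$. Outcome $e'$ requires $z_1=2Bx+e'z_4$ and

$$
u\ge B^2s+(2i+\tfrac12)(Bx+ez_4)-i(i+\tfrac12)z_3-ez_2
$$

for every digit with $e\in\{0,e'\}$. This produces $E:=\{(x,s,u):u\ge\hat g_0(x)+\lambda_0s\}$. A last step, with conditions $(x,s,u)\in E$ and $(-x,s,v)\in E$, produces $E_0$. The number of steps is $2(p+q+1)+4=6p+6$.

The witnesses in $E$ clearly satisfy the bound. Those in $Z$ have $|z_1|\le2\cdot4^q/B+1\le4^q$. Every other nonzero coordinate of a witness is this $z_1$ or $1$, multiplied by a factor in $(0,1]$. □

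**Theorem 3.** *The problems $\mathrm{FEAS}(4)$ and $\mathrm{VALUE}(4)$ are EXPTIME-hard, even with at most two outcomes per stage, no internal variables, and costs only in the first stage.*

*Proof.* By padding, some EXPTIME-complete language is decidable in time $2^{O(\nu)}$. It therefore suffices to reduce from $\mathcal L$.

Let the last stage require its incoming state to lie in $\Lambda(1/B,1/B)$ and its outgoing state to be zero. Use Lemma 8, and then Lemma 7 a total of $q$ times, to produce $E_q$. Write $\lambda=\lambda_q$. Three more steps produce

$$
\begin{aligned}
U&:=\{(x,w',w):(x,x,w'+\xi_0+\xi_0^2,*)\in E_q,\ \ (0,w',w,w)\in E_q\},\\
U'&:=\{(x,w):(x,*,\gamma w)\in U,\ \ (*,-x,-\xi_0)\in U\},\\
U''&:=\{w:(*,w)\in U'\}.
\end{aligned}
$$

The first stage chooses $w\in[0,1]$ at cost $w$. Finally, restrict all states to $[-4^q,4^q]^4$. The instance has $T=14p+11=O(\nu)$ stages and can be written down in polynomial time. We claim that its feasible first-stage decisions form the interval $[\mu/\gamma,1]$.

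The set $U$ is given by

$$
w'+\xi_0+\xi_0^2\ge\hat g_q(x)+\lambda x,\qquad w\ge\lambda w'.\tag{10}
$$

The function $\hat g_q(x)+\lambda x$ is increasing. By Lemma 6, its value at $x=\xi_0/\lambda$ is $\xi_0^2+\mu/\lambda+\xi_0$.

Suppose $w$ is feasible. Bounding the states can only shrink the sets in (2), so $(x,w)\in U'$ for some $x$. The second condition in $U'$ gives $x\ge\xi_0/\lambda$. The first condition and (10) then give $w'\ge\mu/\lambda$ and $\gamma w\ge\lambda w'\ge\mu$.

Conversely, let $\mu/\gamma\le w\le1$. Take the witness $(\xi_0/\lambda,w)$ in $U'$, and the witnesses

$$
(\xi_0/\lambda,\ \mu/\lambda,\ \gamma w)\qquad\text{and}\qquad(0,\ -\xi_0/\lambda,\ -\xi_0)
$$

in $U$. Both satisfy (10). For their witnesses in $E_q$, set the free coordinate to $\hat g_q(-x)+\lambda x$. Since $\xi_0,\mu,\gamma\in[0,1/15]$, all four witnesses have $\|\cdot\|_q\le1$. By Lemmas 7 and 8, all later witnesses can be chosen in $[-4^q,4^q]^4$. Hence $w$ is feasible, which proves the claim.

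Thus $v^*=\mu/\gamma$, and (7) gives the reduction to $\mathrm{VALUE}(4)$. Adding the constraint $w=0$ gives the reduction to $\mathrm{FEAS}(4)$. □

In Theorems 2 and 3, the first-stage decision is a single number and determines the total cost. Finding a feasible first-stage decision with optimality gap below $1/2$ is therefore equally hard. The last construction has two further consequences.

**Corollary 1.** *Consider instances with $d=4$ and at most two outcomes per stage.*

1. *They can be solved in time $2^{O(T)}\mathrm{poly}$. There is a constant $c>0$ such that no deterministic algorithm decides their feasibility, or approximates their optimal value within $1/5$, in time $2^{cT}\mathrm{poly}$.*
2. *There are such instances, of encoding length polynomial in $T$, in which describing one domain $K_t$ requires $2^{2^{\Omega(T)}}$ linear inequalities in the state variables.*

*Proof.* The upper bound is Proposition 1. By the time hierarchy theorem, some language is decidable in time $2^{O(\nu)}$ but not in time $O(2^\nu)$. Apply the reduction of Theorem 3 to it. Since $T=O(\nu)$ and $S$ is polynomial in $\nu$, an algorithm with a sufficiently small $c$ would decide that language in time $O(2^\nu)$.

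For the second claim, consider the domain $K_4\subseteq E_q$ of the same instance. At least $2^{2^q}$ points $\xi\in\mathcal C$ satisfy $\sigma^{2^q}(\xi)=0$. For each of them, (9) gives $\hat g_q(\pm\xi/\lambda_q)=\xi^2$. The point $(\xi/\lambda_q,0,\xi^2,\xi^2)$ lies in $E_q$ and has $\|\cdot\|_q\le1$, so it belongs to $K_4$ by Lemmas 7 and 8.

Decreasing the last two coordinates takes this point out of $E_q$. It therefore lies on the boundary of the section of $K_4$ by the plane $\{s=0,\ u=v\}$. All these points lie on a parabola, so no line contains three of them. At least $2^{2^q-1}$ inequalities are needed, and $q=(T-11)/7$. □

This completes Table 1. The complexity column follows from Proposition 1 and Theorems 1–3. The upper bounds in the other two columns are Proposition 1 and Lemmas 1 and 2, and the doubly exponential lower bounds are Example 1 and Corollary 1. For the exponential lower bounds, take the truncated epigraph of $\phi_{J_k}$, which has at least $2^k$ edges, and the cost $2^kz$ on $[0,2^{-k}]$.

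## 4 Concluding Remarks

We have classified feasibility and additive approximation for DR-MLO without relatively complete recourse, in every fixed state dimension. Unless P = PSPACE, a small state dimension alone gives polynomial-time approximation only for a scalar state. With four state variables, exponential dependence on the number of stages is unavoidable for deterministic algorithms. The Lipschitz or penalty parameter in the polynomial bounds for DDP therefore cannot be removed in this generality, by any choice of deterministic algorithm.

Our hard instances rely on constraints being satisfied exactly. When violations may be bought at a moderate price, the bounds of [23] apply. Two questions remain open. One is the complexity for $d=2,3$ when the number of internal variables is also fixed, since Theorem 2 uses polynomially many. The other is where the thresholds lie when all stages share the same data.
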